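# A Short Proof of the Noise Stability of Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Haris, Zhang and Yoshida (2026) computed the high-dimensional noise stability of an attention layer on $\rho$-correlated Gaussian inputs. For a unit value vector, it is $\rho$ when the query-key matrix is the identity, and $\rho\,s(\rho)$ when that matrix is Gaussian. Here $s(\rho)$ is the probability that two correlated Gaussian vectors peak at the same coordinate. We derive both formulas from the law of large numbers and dominated convergence, with no tail bounds or error estimates. The idea is to place all dimensions on one probability space, so that the values stay fixed while the scores converge. In the Gaussian case this gives convergence in mean square over the weights.

## 1 Introduction

Noise stability is the expected product of a function's outputs on two correlated inputs. Haris, Zhang and Yoshida (2026), henceforth HZY, proposed it as a measure of the simplicity of Transformers. Their main theoretical result evaluates it for an attention layer, with identity weights (their Theorem 5.2) and with Gaussian weights (their Theorem 5.3).

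The difficulty is that the attention scores and the values come from the same tokens. For identity weights, HZY control this dependence through a chi-squared concentration inequality, a Gaussian tail bound, a union bound, a weighted Cauchy–Schwarz inequality and three error terms. For Gaussian weights, they show that each query selects one token, and then distinguish whether the two inputs select the same one. That last step treats the selected indices as independent of the values, which needs a justification.

We avoid these estimates by choosing coordinates. One output entry reads only one direction of the embedding space. If that direction is the first coordinate, and the dimension grows by appending columns, then *the values do not depend on the dimension*. They bound the output once and for all, so it suffices to find the pointwise limit of the attention weights.

### 1.1 Our Contributions

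1. We prove **both attention theorems at full strength by one argument** (Theorems 3.2 and 3.3). Appendix B contains the whole proof and uses no lemma of HZY. After the choice of coordinates, the identity case takes three sentences.
2. For Gaussian weights, the argument supplies **two steps that HZY leave implicit**: the selected indices become independent of the values, and the stability concentrates over the draw of the weights.
3. As a supplement, we give a **finite-dimensional bound** (Proposition 1) for the low-rank case, which HZY discuss informally. The two theorems do not rely on it.

### 1.2 Related Work

**Noise Stability of Transformers.** The two formulas, and their explanation through the token that each query selects, are due to HZY. Theirs is the closest work to ours, and we know of no other proof of these statements.

**Wide Attention Layers.** Gaussian limits of attention scores, with covariances given by products of inner products, appear in Hron et al. (2020), Sakai et al. (2025) and Zhu and Li (2026). The last two also establish forms of asymptotic independence between scores and values, and Zhu and Li represent the limiting scores through a covariance square root. These works use random value matrices and a scaling at which the softmax does not saturate. Here the value matrix is arbitrary, the softmax saturates, and the average over inputs is taken with the weights held fixed.

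**Random Projections.** Showing that a conditional expectation concentrates by taking two independent copies is a device of Hoeffding (1952). Dümbgen and Zerial (2011) combine it with conditional Gaussian covariances to prove the projection theorem of Diaconis and Freedman (1984). Our treatment of Gaussian weights adapts that method.

**Associative Memory.** Bounding a softmax weight by the exponential of a score gap, as we do in Proposition 1, is standard for modern Hopfield networks (Ramsauer et al., 2021).

## 2 Setup

Fix a sequence length $n$, a position $i\in[n]$ and a correlation $\rho\in(-1,1)$. Let $X,Z\in\mathbb R^{n\times d}$ be independent matrices with i.i.d. $\mathcal N(0,1)$ entries, and let
$$Y=\rho X+\sqrt{1-\rho^2}\,Z.$$
We write $x_k,y_k\in\mathbb R^d$ for the rows of $X,Y$, and $\|\cdot\|$ for the Euclidean norm.

With $\sigma$ the row-wise softmax and $W=W_QW_K^T$, the attention layer is
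$$f(X)=\sigma(XWX^T)\,XW_V.$$
For $j\in[d]$, let $w=(W_V)_{:,j}$. This is an arbitrary deterministic vector, which may change with $d$. The **noise stability** of the entry $(i,j)$ is
$$\mathrm{Stab}_\rho(W,w):=\mathbb E_{X,Y}\big[f(X)_{ij}\,f(Y)_{ij}\big].$$
A random $W$ is independent of $(X,Y)$ and is held fixed in this expectation.

All limits are as $d\to\infty$, and every $o(1)$ is uniform in $w$. We state errors relative to $\|w\|^2$. When $\|w\|$ is bounded, as the argument of HZY presumes, this gives their additive $o(1)$.

## 3 Noise Stability of Transformer Layers

### 3.1 A Single ReLU Layer

The remaining single-layer result of HZY, their Theorem 5.1, is the arc-cosine kernel formula of Cho and Saul (2009). We include it for completeness.

**Theorem 3.1.** *If $A,B$ are jointly Gaussian, each standard, with correlation $\rho$, then*
$$\mathbb E[\mathrm{ReLU}(A)\,\mathrm{ReLU}(B)]=\frac1{2\pi}\Big(\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)\Big).$$

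*Proof.* Appendix A recalls the classical short computation, for which we claim no novelty. ∎

### 3.2 A Single Attention Layer

**The Identity Case ($W=I_d$).** A token scores about $d$ against itself and $o(d)$ against the others, so it retrieves its own value.

**Theorem 3.2** (HZY, Theorem 5.2). $\ \mathrm{Stab}_\rho(I_d,w)=(\rho+o(1))\,\|w\|^2.$

*Proof Sketch.* In our coordinates, both attention rows tend to $e_i$ almost surely while the values stay fixed. Appendix B.2 gives the proof. ∎

**The Low-Rank Case ($W=UU^T$).** The same retrieval occurs for positive semidefinite weights, with an explicit error.

**Proposition 1.** *Let $W$ be symmetric positive semidefinite. Put $r=\operatorname{tr}(W)/\max\{1,\|W\|_{\mathrm{op}}\}$ and $\varepsilon=\sqrt{2(n-1)}\,2^{-r/4}$. For all $n$ and $d$,*
$$\big|\mathrm{Stab}_\rho(W,w)-\rho\|w\|^2\big|\le(2\varepsilon+\varepsilon^2)\,\|w\|^2.$$

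*Proof Sketch.* The retrieval error is bounded by one Gaussian integral, evaluated in Appendix C. ∎

For example, $r=k$ when $U$ has $k$ orthonormal columns. Taking $k=d$ gives an exponential rate in Theorem 3.2.

**The Unstructured Case ($W$ Gaussian).** Now the scores on the two inputs resemble $d$ times a pair of Gaussian vectors with coordinatewise correlation $\rho^2$. Let $\Phi_{\rho^2}$ and $f_{\rho^2}$ be the distribution function and density of a standard bivariate Gaussian with that correlation, and set
$$s(\rho)=n\int_{\mathbb R^2}\Phi_{\rho^2}(x,y)^{n-1}f_{\rho^2}(x,y)\,dx\,dy.$$

**Theorem 3.3** (HZY, Theorem 5.3, in mean square). *If $W$ has i.i.d. $\mathcal N(0,1)$ entries, then*
$$\mathbb E_W\Big[\big(\mathrm{Stab}_\rho(W,w)-\rho\,s(\rho)\|w\|^2\big)^2\Big]=o(1)\,\|w\|^4.$$
*In particular, for $w\ne0$, the ratio $\mathrm{Stab}_\rho(W,w)/\|w\|^2$ tends to $\rho\,s(\rho)$ both in probability and in expectation.*

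The statement in HZY prints $\sigma(XX^T)$, but their discussion and proof concern $\sigma(XWX^T)$, as here.

*Proof Sketch.* Given the inputs, the scores are exactly Gaussian. After scaling, their covariance has a deterministic limit, so the limiting scores are independent of the values. Applying this to two copies of the inputs gives the mean square. Appendix B.3 gives the proof. ∎

## 4 Conclusion

Both attention formulas follow from pointwise convergence once the values are held fixed. The proofs also apply with the customary factor $1/\sqrt d$ inside the softmax, since Lemma 1 below holds with $\sqrt d$ in place of $d$. Like HZY, we keep $n$ fixed in the unstructured case, and our argument gives no rate there.

## A Proof of Theorem 3.1

We use polar coordinates for a pair of independent Gaussians; compare Wellner and Smythe (2002). Let $\theta=\arccos\rho$. We may take $A=R\sin\varphi$ and $B=R\sin(\varphi-\theta)$, where the angle $\varphi$ is uniform on $[0,2\pi)$ and independent of the radius $R$, and $\mathbb E R^2=2$. Both variables are positive exactly when $\theta<\varphi<\pi$. The expectation is therefore
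$$\frac1{2\pi}\int_\theta^\pi2\sin\varphi\,\sin(\varphi-\theta)\,d\varphi=\frac1{2\pi}\int_\theta^\pi\big(\cos\theta-\cos(2\varphi-\theta)\big)\,d\varphi=\frac{(\pi-\theta)\cos\theta+\sin\theta}{2\pi}.\qquad∎$$

## B Proof of Theorems 3.2 and 3.3

### B.1 Preliminaries

**Lemma 1.** *If $u^{(d)}\to u$ in $\mathbb R^n$ and $u$ has a unique largest coordinate $u_k$, then $\sigma(d\,u^{(d)})\to e_k$.*

*Proof.* The entries sum to one, and for $\ell\ne k$ the $\ell$-th is at most $\exp\big(d(u^{(d)}_\ell-u^{(d)}_k)\big)\to0$. ∎

**Fixing the values.** Write $w=\|w\|\,Oe_1$ with $O$ orthogonal. Since $(XO,YO)$ has the law of $(X,Y)$,
$$\mathrm{Stab}_\rho(W,w)=\|w\|^2\,\mathrm{Stab}_\rho(O^TWO,e_1).$$
In both theorems $O^TWO$ has the law of $W$, so we may assume $w=e_1$.

Realize $X$ and $Z$ as the first $d$ columns of two independent $n\times\infty$ standard Gaussian arrays. The value vectors $\xi=Xe_1$ and $\eta=Ye_1$ then do not depend on $d$, and $\mathbb E[\xi_k\eta_\ell]=\rho\,\delta_{k\ell}$. By the strong law of large numbers, almost surely,
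$$\frac{\langle x_k,x_\ell\rangle}d\to\delta_{k\ell},\qquad\frac{\langle y_k,y_\ell\rangle}d\to\delta_{k\ell},\qquad\frac{\langle x_k,y_\ell\rangle}d\to\rho\,\delta_{k\ell}.\tag{1}$$

Define the score vectors $p,q\in\mathbb R^n$ by $p_k=x_i^TWx_k$ and $q_k=y_i^TWy_k$. Then
$$F:=f(X)_{ij}f(Y)_{ij}=\langle\sigma(p),\xi\rangle\,\langle\sigma(q),\eta\rangle,\qquad|F|\le\|\xi\|\,\|\eta\|,\tag{2}$$
because probability vectors have norm at most one. This bound is integrable and does not depend on $d$.

### B.2 Proving Theorem 3.2

For $W=I_d$, (1) says that $p/d\to e_i$ and $q/d\to e_i$ almost surely. By Lemma 1, $F\to\xi_i\eta_i$ almost surely. By (2) and dominated convergence, $\mathbb E F\to\mathbb E[\xi_i\eta_i]=\rho$. ∎

### B.3 Proving Theorem 3.3

Let $c=\rho\,s(\rho)$. Take an independent copy $(X',Y')$ of the input arrays, keep the same $W$, and mark the resulting quantities with primes. Given $W$, the variables $F$ and $F'$ are independent with mean $\mathrm{Stab}_\rho(W,e_1)$. Hence
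$$\mathbb E\big[(\mathrm{Stab}_\rho(W,e_1)-c)^2\big]=\mathbb E\big[(F-c)(F'-c)\big].\tag{3}$$

**The scores.** Now condition on the inputs. The vector $(p,q,p',q')/d\in\mathbb R^{4n}$ is linear in $W$, so it is a centered Gaussian. Its covariance $\Sigma_d$ is read off from the identity
$$\mathbb E_W\big[(a^TWb)(\tilde a^TW\tilde b)\big]=\langle a,\tilde a\rangle\langle b,\tilde b\rangle.$$
Apply (1) to both copies. Inner products between the copies are $o(d)$, again by the strong law. Thus, almost surely,
$$\Sigma_d\to\Sigma:=\begin{pmatrix}C&0\\0&C\end{pmatrix},\qquad\text{where } C=\begin{pmatrix}I_n&\rho^2I_n\\\rho^2I_n&I_n\end{pmatrix}.$$

Let $G\sim\mathcal N(0,I_{4n})$ be independent of the inputs. For each $d$, replacing $(p,q,p',q')$ by $d\,\Sigma_d^{1/2}G$ preserves the joint law of the scores and the inputs. By (2), it also preserves the right side of (3). We make this replacement. The square root is continuous on positive semidefinite matrices, so
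$$(p,q,p',q')/d\to\Sigma^{1/2}G=:(u,v,u',v')\qquad\text{almost surely.}$$

**The limit.** Each of $u,v,u',v'$ is a standard Gaussian vector, so it has an almost surely unique largest coordinate. Call these indices $K,L,K',L'$. They are functions of $G$, and therefore independent of the values. By Lemma 1, almost surely,
$$F\to\xi_K\eta_L,\qquad F'\to\xi'_{K'}\eta'_{L'}.$$
These two limits are independent and identically distributed, by the block form of $\Sigma$. Dominated convergence, with the integrable bound $(\|\xi\|\|\eta\|+|c|)(\|\xi'\|\|\eta'\|+|c|)$, shows that (3) tends to
$$\big(\mathbb E[\xi_K\eta_L]-c\big)^2=\big(\rho\,\mathbb P(K=L)-c\big)^2.$$
Finally, the pairs $(u_k,v_k)$ are i.i.d. with density $f_{\rho^2}$. By symmetry and conditioning on the first pair,
$$\mathbb P(K=L)=n\,\mathbb P(K=L=1)=n\,\mathbb E\big[\Phi_{\rho^2}(u_1,v_1)^{n-1}\big]=s(\rho).$$
Hence (3) tends to zero. ∎

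## C Proof of Proposition 1

Let $t=1/\max\{1,\|W\|_{\mathrm{op}}\}$. The eigenvalues $\lambda_m$ of $tW$ lie in $[0,1]$ and sum to $r$. With $p_k=x_i^TWx_k$, we have
$$\sigma(p)_k\le\min\{1,e^{p_k-p_i}\}\le e^{t(p_k-p_i)}.$$
Jensen's inequality for the weights $\sigma(p)$ therefore gives
$$\big(f(X)_{ij}-\langle x_i,w\rangle\big)^2\le\sum_{k\ne i}e^{t\,x_i^TW(x_k-x_i)}\,\langle x_k-x_i,w\rangle^2.\tag{4}$$

Fix $k\ne i$, and express $g=x_i$ and $h=x_k-x_i$ in an orthonormal eigenbasis of $W$. Their joint density, multiplied by $e^{t\,g^TWh}$, is
$$\prod_{m=1}^d\frac1{2\pi}\exp\Big(-\tfrac12\big(2g_m^2+2(1-\lambda_m)g_mh_m+h_m^2\big)\Big).$$
The $m$-th quadratic form has determinant
$$D_m=2-(1-\lambda_m)^2\ge1+\lambda_m\ge2^{\lambda_m}.$$
So the $m$-th factor is $D_m^{-1/2}$ times a centered Gaussian density under which $h_m$ has variance $2/D_m\le2$. Each term of (4) thus has expectation at most $2\cdot2^{-r/2}\|w\|^2$, and
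$$\big\|f(X)_{ij}-\langle x_i,w\rangle\big\|_{L^2}\le\varepsilon\|w\|.$$
The same holds for $Y$. The variables $\langle x_i,w\rangle$ and $\langle y_i,w\rangle$ have $L^2$ norm $\|w\|$, and their product has mean $\rho\|w\|^2$. Expanding $f(X)_{ij}f(Y)_{ij}$ around this product and applying Cauchy–Schwarz bounds the error by $(2\varepsilon+\varepsilon^2)\|w\|^2$. ∎
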